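# A Phase Transition in the Stability of Dynamic Weighting: Hysteresis and a Cube-Root Law for MoDo

Claude

*Autonomous unpublished manuscript*

**Abstract.** MoDo, the stochastic multi-objective method of Chen, Fernando, Ying and Chen, updates a model with step size $\alpha$ and the objective weights with step size $\gamma$. On smooth, strongly convex objectives it is known to be as stable as static weighting when $\gamma=O(1/T)$, where $T$ is the number of iterations. Avoiding conflicts requires a much larger $\gamma$, for which only a bound that is vacuous after one pass over the data has been available. We show that the weights of MoDo are, up to small errors, the output of a hysteresis operator driven by the training losses with gain $\eta=\gamma/\alpha$, and that stability has a phase transition in $\eta$. Below one constant, and for small steps, the uniform stability on $n$ samples is $O(1/n)$ for every training time $\tau=\alpha T$. Above another constant, its worst-case value is $n^{-1}\exp\big(\Theta(\min\{\eta^{1/3}+\tau,\ \ln n\})\big)$. Once $\eta\gtrsim\ln^3n$, replacing one sample can move the output by a constant, even with two objectives in the plane. The cause is the projection onto the simplex. Projecting lazily reduces the small-step bound to $O(\sqrt{1+\eta}/n)$.

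**Keywords:** multi-objective learning, algorithmic stability, dynamic weighting, hysteresis, lower bounds

## 1 Introduction

Multi-objective learning (MOL) fits one model to several losses. Given data $S=(z_1,\dots,z_n)$ and losses $F_z=(f_{z,1},\dots,f_{z,M})$, the empirical problem is

$$\min_{x\in\mathbb R^d}\ F_S(x):=\frac1n\sum_{i=1}^nF_{z_i}(x).$$

Static weighting runs stochastic gradient descent on a fixed convex combination of the objectives. Dynamic weighting changes the combination so that no objective is sacrificed, following the multi-gradient descent algorithm, MGDA (Fliege and Svaiter, 2000; Désidéri, 2012).

Chen et al. (2023) introduced the dynamic method MoDo and studied its *MOL uniform stability* $\epsilon_{\rm F}$, which measures the effect of replacing one sample. For strongly convex objectives they proved a tight bound when $\gamma=O(1/T)$. For larger $\gamma$ their bound is $\epsilon_{\rm F}=O(\sqrt{T/n})$. Their conflict-avoidance guarantee needs $\gamma\gg1/T$ and $\gamma\gg\alpha$, and they interpret this incompatibility as a trade-off.

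The condition $\gamma=O(1/T)$ is what one obtains if each of the $T$ weight updates can add to the error of the previous ones. Whether this happens depends on a more basic question.

> **Q1:** *What do the weights of MoDo remember about the training run?*

They remember the path of the training losses, but not how long the path took. Up to sampling and discretization errors, the weights are a classical hysteresis operator applied to $\eta\,(F_S(x_t)-F_S(x_0))$, where $\eta=\gamma/\alpha$ (Section 3.1). This suggests that the relevant parameter is $\eta$ rather than $\gamma T$, and leads to a second question.

> **Q2:** *For which step sizes is MoDo stable, and how fast is stability lost beyond them?*

Table 1 gives the answer. The stable range reaches $\gamma\asymp\alpha$. Beyond it, the effect of one sample grows exponentially in the training time and in the cube root of $\eta$ (Sections 3.2 and 3.3). All bounds are for the discrete stochastic algorithm.

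| Step sizes | Chen et al. (2023) | This paper |
|---|---|---|
| $\gamma\le c\alpha$, $\ \alpha\gamma T\le c/n$ | $O(1/n)$ only if $\gamma=O(1/T)$ | $O(1/n)$ |
| $\gamma\le c\alpha$, $\ \alpha\gamma T\le c$, Lipschitz Hessians | as above | $O(n^{-1/2})$ |
| $C\alpha\le\gamma\le1$ | $O(\sqrt{T/n})$ | $n^{-1}e^{\Theta(\min\{\eta^{1/3}+\tau,\ \ln n\})}$ |
| $C\alpha\ln^3n\le\gamma\le1$ | $O(\sqrt{T/n})$ | $\Theta(1)$ |

*Table 1: Worst-case $\epsilon_{\rm F}$ for smooth, strongly convex objectives, up to constant factors, when $\alpha\le1/n$ and $\tau=\alpha T\ge20$. In this range $\sqrt{T/n}>1$.*

**Technical challenges.**

- **C1)** The coupled update has no contraction along the Pareto set, so one-step estimates lose a factor exponential in $\gamma T$. We instead compare whole paths of the weights with whole paths of the losses.
- **C2)** For large $\eta$, a Lipschitz estimate gives growth $e^{C\eta\tau}$. The sharp exponent requires a norm that changes with the speed of the trajectory.
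- **C3)** The lower bounds must amplify a perturbation although every gradient step with fixed weights is a contraction. We use the boundary of the simplex as a ratchet.

## 2 Problem Formulation and Target of Analysis

### 2.1 The algorithm and assumptions

Let $\nabla F_z(x)\in\mathbb R^{d\times M}$ have the gradients as columns, and let $\Pi$ be the Euclidean projection onto the simplex $\Delta^M$. Starting from $(x_0,\lambda_0)$, MoDo draws independent uniform samples $z_{t,1},z_{t,2},z_{t,3}$ from $S$ and sets

$$
\begin{aligned}
\lambda_{t+1}&=\Pi(\lambda_t-\gamma a_t),&a_t&=\nabla F_{z_{t,1}}(x_t)^\top\nabla F_{z_{t,2}}(x_t)\lambda_t,\\
x_{t+1}&=x_t-\alpha B_t\lambda_{t+1},&B_t&=\nabla F_{z_{t,3}}(x_t).
\end{aligned}\tag{2.1}
$$

This is the unregularized method, with three independent samples as in the stability proofs of Chen et al. (2023, Appendix B.5). Throughout, $\eta=\gamma/\alpha$ and $\tau=\alpha T$.

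**Assumption 1.** Every $f_{z,m}$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_{z,m}(x_0)\|\le G$.

**Assumption 2.** Every $f_{z,m}$ has an $L_2$-Lipschitz Hessian.

Assumption 1 and $\alpha\le1/L$ are always in force. Assumption 2 is used only in Theorem 3.1(b). The constants $c,C>0$ depend only on $M,\mu,L,G$, and on $L_2$ where it is assumed.

The map $x\mapsto x-\alpha\nabla F_z(x)\lambda$ is a $(1-\alpha\mu)$-contraction that moves $x_0$ by at most $\alpha G$. Hence all iterates lie in the ball $\mathcal B$ of radius $G/\mu$ about $x_0$, on which all gradients are bounded by $G+LG/\mu$.

### 2.2 Stability and conflict

Let $S,S'$ differ in one sample, and run MoDo on both with the same random indices. Primes mark the run on $S'$. The MOL uniform stability is

$$\epsilon_{\rm F}^2=\sup_{S,S',z}\mathbb E\|\nabla F_z(x_T)-\nabla F_z(x'_T)\|_{\rm F}^2 .$$

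It lies between $M\mu^2$ and $ML^2$ times $\sup_{S,S'}\mathbb E\|x_T-x_T'\|^2$, so it suffices to study the latter quantity.

We measure conflict by the largest expected increase of any training objective:

$$\mathcal C=\max_{m}\ \max_{0\le t\le t'\le T}\mathbb E\big[f_{S,m}(x_{t'})-f_{S,m}(x_t)\big].$$

## 3 Hysteresis, Stability and Conflict Avoidance

### 3.1 The weights as a hysteresis operator

The *stop operator* of the simplex maps an input path $(\xi_t)$ with $\xi_0=0$ to the path

$$\lambda_{t+1}=\Pi(\lambda_t+\xi_{t+1}-\xi_t).\tag{3.1}$$

It has no time scale: pausing the input pauses the output. The weights of MoDo are its output for $\xi_t=-\gamma\sum_{k<t}a_k$. To identify this input, put $Q_t=\nabla F_S(x_t)$, $H_t=Q_t^\top Q_t$, and

$$\nu_t=(Q_t-B_t)\lambda_{t+1},\qquad m_t=H_t\lambda_t-a_t-Q_t^\top\nu_t,$$

$$R_t=F_S(x_{t+1})-F_S(x_t)-Q_t^\top(x_{t+1}-x_t).$$

Both $\nu_t$ and $m_t$ are bounded martingale differences, and $\|R_t\|\le C\alpha^2$.

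**Lemma 3.1 (The input is the loss).** *We have $\xi_t=\eta\,(F_S(x_t)-F_S(x_0))+e_t$, where*

$$e_t=\gamma\sum_{k<t}m_k+\gamma\sum_{k<t}H_k(\lambda_{k+1}-\lambda_k)-\eta\sum_{k<t}R_k .\tag{3.2}$$

*Moreover, $\mathbb E\max_{t\le T}\|e_t\|^2\le C\gamma^2T\,(1+(\alpha+\gamma)^2T)$, which tends to zero as $\alpha\to0$ with $\eta,\tau$ fixed.*

*Proof.* Since $x_{k+1}-x_k=-\alpha Q_k\lambda_{k+1}+\alpha\nu_k$,

$$\eta(F_S(x_{k+1})-F_S(x_k))=-\gamma H_k\lambda_{k+1}+\gamma Q_k^\top\nu_k+\eta R_k .$$

Subtract this from $-\gamma a_k$ and sum over $k$. The bound follows from Doob's inequality and $\|\lambda_{k+1}-\lambda_k\|\le C\gamma$. ∎

Stop operators of polyhedra are known to be Lipschitz in the supremum norm (Krasnosel'skii and Pokrovskii, 1989; Dupuis and Ishii, 1991). The simplex admits a short proof.

**Lemma 3.2.** *Two solutions of (3.1) with the same $\lambda_0$ satisfy*

$$\max_{t\le T}\|\lambda_t-\lambda'_t\|_\infty\le2M\max_{t\le T}\|\xi_t-\xi'_t\|_\infty .$$

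*Proof.* Let $P$ subtract the mean of the coordinates, and put $\delta=\max_t\|P(\xi_t-\xi_t')\|_\infty$. The optimality conditions of the projection give $\lambda_t=\lambda_0+P(\xi_t+k_t)$. Here $k_0=0$, and each coordinate $k_{t,i}$ is nondecreasing and increases at time $t$ only if $\lambda_{t,i}=0$.

Let $v_t=P(k_t-k_t')$, let $i$ and $j$ index its largest and smallest coordinates, and put $o_t=v_{t,i}-v_{t,j}$. Suppose $o_t>M\delta$. Since $v_t$ sums to zero, $v_{t,i}>\delta$ and $v_{t,j}<-\delta$. Hence $\lambda_{t,i}>\lambda'_{t,i}\ge0$ and $\lambda'_{t,j}>\lambda_{t,j}\ge0$. So at time $t$ the $i$th coordinate of $k-k'$ did not increase and the $j$th did not decrease. This gives $o_t\le o_{t-1}$.

By induction, $o_t\le M\delta$ for all $t$. Therefore $\|v_t\|_\infty\le(M-1)\delta$ and $\|\lambda_t-\lambda_t'\|_\infty\le M\delta$. Finally, $\|Pv\|_\infty\le2\|v\|_\infty$ for all $v$. ∎

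### 3.2 The stable phase

A perturbation of the weights moves the model by at most a constant multiple of its size, by strong convexity. A perturbation of the model moves the weights by $O(\eta)$ times its size, by the two lemmas. For small $\eta$ this feedback loop cannot amplify anything.

**Theorem 3.1 (Stability for small $\gamma/\alpha$).** *There is $c>0$ such that the following holds whenever $\alpha\le c$, $\gamma\le c\alpha$ and $\alpha\gamma T\le c$.*

*a) The stability satisfies*

$$\epsilon_{\rm F}^2\le C\Big(\frac1{n^2}+\frac{\alpha+\gamma^2T}{n}+(\alpha\gamma T)^2\Big).$$

*b) Under Assumption 2, the term $(\alpha\gamma T)^2$ can be dropped.*

The proof is in Appendix A. As $\alpha\to0$ with $n,\eta,\tau$ fixed, part (a) becomes $\epsilon_{\rm F}\le C/n$, with $C$ independent of $\tau$.

**Remark 1.** Chen et al. (2023, Propositions 3.1–3.2 and Remark 3) bound the expected Pareto-stationarity generalization error by $4\epsilon_{\rm F}+Cn^{-1/2}$. They bound the mean squared optimization error, averaged over the iterates, by $C(1/\tau+\alpha+\gamma)$. Theorem 3.1 therefore gives population risk $O(n^{-1/2})$ at a uniformly random iterate with $\gamma=c\alpha$. One may take $T=n^{5/2}$ and $\alpha=T^{-3/5}$, or, under Assumption 2, $T=n^2$ and $\alpha=T^{-1/2}$. Their best rate for $\gamma\gg1/T$ is $O(n^{-1/6})$.

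### 3.3 The unstable phase

**Theorem 3.2 (Upper bound).** *If $\eta\ge1$ and $\alpha\le1/n$, then $\epsilon_{\rm F}\le n^{-1}e^{C(\eta^{1/3}+\tau)}$.*

**Theorem 3.3 (Lower bounds).** *Let $M=2$, $\mu=1/2$, $L=400$ and $G=1$. There are universal constants $c,\eta_0>0$ such that the following holds for every $\lambda_0$, whenever $\alpha\le1/n$, $\gamma\le1$, $\eta\ge\eta_0$ and $\tau\ge20$.*

*a) There is a problem in $\mathbb R^2$, depending only on $\eta$, with*

$$\epsilon_{\rm F}\ge c\min\{1,\ n^{-1}e^{c\eta^{1/3}}\}.$$

*b) There is one fixed problem in $\mathbb R^3$ with*

$$\epsilon_{\rm F}\ge c\,n^{-1}e^{c\min\{\tau,\ \ln n\}}.$$

The proofs are in Appendices B and C. Since $\epsilon_{\rm F}\le C$ always, the two theorems determine the worst case over this class of problems:

$$\frac cn\,e^{c\min\{\eta^{1/3}+\tau,\ \ln n\}}\ \le\ \sup\epsilon_{\rm F}\ \le\ \frac Cn\,e^{C\min\{\eta^{1/3}+\tau,\ \ln n\}} .\tag{3.3}$$

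Part (b) shows that the change is qualitative. For any fixed $\eta\ge\eta_0$, no bound of the form $C(\eta)/n$ holds for all training times, however small the steps.

**Remark 2 (Why a cube root).** Suppose the difference of the two gradients has size $l$. Smoothness lets it change by a constant factor in time $l$, and each such change can multiply a perturbation by a constant. The weights need time $1/(\eta l^2)$ to respond. They keep up if $l\gtrsim\eta^{-1/3}$, which allows about $\eta^{1/3}$ amplifications per unit time.

### 3.4 The trade-off between stability and conflict avoidance

**Proposition 3.1.** *MoDo satisfies $\mathcal C\le1/\eta+C(\alpha+\gamma)\tau$. For $\gamma\le1$ and $\tau\ge1$, there are two quadratics on $\mathbb R$ for which uniform initial weights give $\mathcal C\ge c/(1+\eta)$.*

The proof is in Appendix D.

*Discussion of trade-off.* For small steps, the worst-case conflict is of order $1/(1+\eta)$. Reducing it to a small $\delta$ requires $\eta\gtrsim1/\delta$. By (3.3), at a fixed training time this costs a factor $e^{\Theta(\delta^{-1/3})}$ in stability, until stability is lost entirely.

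For example, Chen et al. (2023) obtain conflict avoidance with $\alpha=T^{-3/4}$ and $\gamma=T^{-1/4}$. For large $n$ and $T\ge n^{4/3}$, Theorem 3.3(a) shows that this schedule has worst-case $\epsilon_{\rm F}=\Theta(1)$.

## 4 Application to a Lazy Variant

Define *lazy MoDo* by keeping $\xi_t=-\gamma\sum_{k<t}a_k$ and replacing (3.1) with $\lambda_t=\Pi(\lambda_0+\xi_t)$, as in dual averaging (Nesterov, 2009). The two methods coincide until a weight reaches zero. The lazy method has no hysteresis. It follows the gradient of one fixed, $\mu$-strongly convex function,

$$\Phi_S(x)=\max_{\lambda\in\Delta^M}\Big\{\lambda^\top(F_S(x)-F_S(x_0))-\frac{\|\lambda-\lambda_0\|^2}{2\eta}\Big\}.$$

This is a Chebyshev scalarization anchored at the initial losses and smoothed in the manner of Nesterov (2005).

**Theorem 4.1.** *If $(\alpha+\gamma)^2T\le1$, then for every $\eta>0$ lazy MoDo satisfies*

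$$\epsilon_{\rm F}^2\le C\Big(\frac{1+\eta}{n^2}+\alpha+\alpha\gamma T\Big).$$

*With $\Phi^*=\min\Phi_S$ and $\iota=C(\gamma^2T+\alpha+\gamma)$, it also satisfies, for all $t\le T$ and all $m$,*

$$\mathbb E\Phi_S(x_t)-\Phi^*\le(1-\alpha\mu)^t|\Phi^*|+\iota,\qquad \mathbb Ef_{S,m}(x_t)\le f_{S,m}(x_0)+\frac1\eta+\iota .$$

The proof is in Appendix D. The exponential factor in (3.3) is thus due to the way the weights are projected. The lazy guarantee on conflict is weaker than Proposition 3.1, since it compares each objective only with its initial value.

## 5 Related Works

**Theory of MOL.** The closest work is Chen et al. (2023), which introduced the algorithm and the stability notion. Its strongly convex lower bound is $\epsilon_{\rm F}=\Omega(1/n)$. To our knowledge, its stability bounds for MoDo have not been improved. Cortes et al. (2020) and Súkeník and Lampert (2022) give algorithm-independent generalization bounds. The MGDA direction is in general only $1/2$-Hölder continuous (Svaiter, 2018; Huang and Chen, 2026), which concerns a single update rather than a whole run. Xiao et al. (2023), Chen (2026) and Zhuo et al. (2026) obtain optimization rates for related stochastic methods.

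**Loss differences and hysteresis.** FAMO (Liu et al., 2023) and the fast approximation of Zhang et al. (2025) save computation by replacing Gram-matrix products with differences of losses. Lemma 3.1 sums the same first-order identity. The stop operator comes from the theory of hysteresis and of the Skorokhod problem. The proof of Theorem 3.1 is a small-gain argument in the sense of control theory.

**Algorithmic stability.** Uniform stability is due to Bousquet and Elisseeff (2002), and the contraction argument for stochastic gradient descent to Hardt et al. (2016). Attia and Koren (2021) showed that Nesterov's method can be exponentially unstable on smooth convex losses. Theorem 3.3(b) shares their idea of varying the curvature along the trajectory. Here the amplification comes from the projection rather than from momentum.

## 6 Conclusions, Limitations, and Future Work

The ratio $\gamma/\alpha$ controls both the conflict and the stability of MoDo. A small constant ratio costs nothing in stability when the steps are small. A large ratio reduces conflict like $\alpha/\gamma$ and amplifies the effect of one sample exponentially in $(\gamma/\alpha)^{1/3}$.

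**Limitations.** The transition is located only between two constants, and we have not optimized the dependence on $M$ or $L/\mu$. The lower bounds concern stability and do not imply that MoDo overfits. Their examples do not satisfy Assumption 2 with a uniform constant.

**Future work.** It remains to find the exponent for smoother objectives, and to determine how regularizing the weights changes it.

# Appendix

Throughout, $u_t=x_t-x'_t$ and $w_t=\lambda_t-\lambda'_t$.

## A Proof of Theorem 3.1

**Organization of proof.** We bound the model difference by the weight difference, then the weight difference by the model difference, and close the loop. Put

$$U=\max_{t\le T}\mathbb E\|u_t\|^2,\qquad W=\mathbb E\max_{t\le T}\|w_t\|^2,\qquad\Xi=U+W+1/n .$$

All three are finite. A step draws the differing index with probability at most $3/n$. Otherwise, the noise terms of the two runs differ by at most $C(\|u_t\|+\|w_t\|+\|w_{t+1}\|+1/n)$. Hence

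$$\mathbb E\|\nu_t-\nu_t'\|^2+\mathbb E\|m_t-m_t'\|^2\le C\,\Xi .$$

**Step 1: from weights to model.** Let $\mathcal G_t(x)=x-\alpha\nabla F_S(x)\lambda_{t+1}$. Then

$$u_{t+1}=\mathcal G_t(x_t)-\mathcal G_t(x_t')+\alpha r_t+\alpha(\nu_t-\nu_t'),$$

where $r_t=\nabla F_{S'}(x_t')\lambda'_{t+1}-\nabla F_S(x_t')\lambda_{t+1}$ has norm at most $C(\|w_{t+1}\|+1/n)$. The last term is centered given everything before the third sample of step $t$. Therefore

$$\mathbb E\|u_{t+1}\|^2\le(1-\alpha\mu)\mathbb E\|u_t\|^2+C\alpha(W+n^{-2})+C\alpha^2\Xi .$$

For $\alpha\le c$ this yields

$$U\le C(W+n^{-2}+\alpha/n).\tag{A.1}$$

We also need a maximal bound. Let $N_t=\alpha\sum_{k<t}(\nu_k-\nu_k')$. Since $\|\mathcal G_t(x_t'+N_t)-\mathcal G_t(x_t')-N_t\|\le\alpha L\|N_t\|$,

$$\|u_{t+1}-N_{t+1}\|\le(1-\alpha\mu)\|u_t-N_t\|+C\alpha(\|N_t\|+\|w_{t+1}\|+1/n).$$

Summing the geometric series and applying Doob's inequality gives

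$$\mathbb E\max_{t\le T}\|u_t\|^2\le C(W+n^{-2}+\alpha^2T\,\Xi).\tag{A.2}$$

**Step 2: from model to weights.** Lemma 3.2 gives $W\le C\,\mathbb E\max_t\|\xi_t-\xi_t'\|^2$. We bound the contribution of each term of Lemma 3.1 to this expectation.

1. The loss terms differ by at most $C\eta(\|u_t\|+1/n)$, because $F_S-F_{S'}$ is $(C/n)$-Lipschitz on $\mathcal B$. By (A.2), they contribute at most $C\eta^2(W+n^{-2})+C\gamma^2T\,\Xi$.

2. The martingales contribute at most $C\gamma^2T\,\Xi$, by Doob's inequality.

3. The middle terms of (3.2) differ by
$$\gamma\sum_{k<t}H_k(w_{k+1}-w_k)+\gamma\sum_{k<t}(H_k-H_k')(\lambda'_{k+1}-\lambda'_k).$$
Sum the first part by parts, using $\|H_{k+1}-H_k\|\le C\alpha$. In the second, use $\|H_k-H_k'\|\le C(\|u_k\|+1/n)$. The contribution is at most $C(\gamma+\alpha\gamma T)^2W+C(\gamma^2T)^2(U+n^{-2})$.

4. The remainders contribute at most $C(\alpha\gamma T)^2$. Under Assumption 2, the integral form of the Taylor remainder gives the better estimate
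$$\|R_k-R_k'\|\le C\alpha^2(\|u_k\|+\|u_{k+1}\|+\|w_{k+1}\|+1/n+I_k),$$
where $I_k$ indicates that the third sample is the differing one. Since $\mathbb E(\sum_kI_k)^2\le T^2/n^2+T/n$, the contribution is then at most $C(\alpha\gamma T)^2(U+W+n^{-2})+C\gamma^2T/n$.

**Step 3: closing the loop.** We have $\gamma\le c^2$ and $\gamma^2T=\eta\,\alpha\gamma T\le c^2$. Adding the four bounds gives

$$W\le Cc^2(U+W+n^{-2})+C\gamma^2T/n+C(\alpha\gamma T)^2,$$

where $C$ does not depend on $c$, and the last term is absent under Assumption 2. Insert (A.1) and take $c$ small enough to absorb $W$. A second use of (A.1) proves both claims. ∎

## B Proof of Theorem 3.2

**Organization of proof.** Lemma B.1 bounds the separation rate of two runs in terms of the speed of one of them. We apply it first to show that MoDo stays near its full-batch version, whose speed decays exponentially. We then apply it to the runs on $S$ and $S'$.

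**Lemma B.1.** *Let $\eta\ge1$, $\gamma\le1$ and $1\le K\le2\eta^{1/3}$. For two states in $\mathcal B\times\Delta^M$ with difference $(u,w)$, put $V=K\|u\|^2+\|w\|^2/\eta$.*

*a) Update the states as in (2.1), with any $(a,B)$ and $(a',B')$ of norm at most $C$. Let $D=\|u\|+\|w\|+\|a-a'\|+\|B-B'\|$. Then the new value $V^+$ satisfies*

$$V^+\le V-2\alpha\big[K\langle u,B\lambda-B'\lambda'\rangle+\langle w,a-a'\rangle\big]+C\eta^2\alpha^2D^2 .$$

*b) With $Q=\nabla F_S(x)$, $Q'=\nabla F_S(x')$, $g=Q\lambda$ and $g'=Q'\lambda'$,*

$$-K\langle u,g-g'\rangle-\langle w,Q^\top g-Q'^\top g'\rangle\le C\big(K+\|g\|\sqrt{\eta/K}\big)V .$$

*Proof.* (a) Let $\tilde w=w-\gamma(a-a')$. Firm nonexpansiveness of $\Pi$ gives

$$\frac{\|w^+\|^2+\|w^+-\tilde w\|^2}\eta\le\frac{\|\tilde w\|^2}{\eta}\le\frac{\|w\|^2}\eta-2\alpha\langle w,a-a'\rangle+\eta\alpha^2D^2 .$$

Next,

$$B\lambda^+-B'\lambda'^+=(B\lambda-B'\lambda')+B(w^+-w)+(B-B')(\lambda'^+-\lambda').$$

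The left side has norm at most $CD$. The last two terms have norm at most $C(\|w^+-\tilde w\|+\gamma D)$. Hence

$$K\|u^+\|^2\le K\|u\|^2-2\alpha K\langle u,B\lambda-B'\lambda'\rangle+C\alpha K\|u\|\|w^+-\tilde w\|+C\eta K\alpha^2D^2 .$$

The third term on the right is at most $\|w^+-\tilde w\|^2/\eta+C\eta K^2\alpha^2D^2$. Add the two estimates.

(b) Write $g-g'=Q'w+p$ with $p=(Q-Q')\lambda$. Then $\|p\|\le L\|u\|$ and $\langle u,p\rangle\ge0$. The left side of the claim equals

$$-\|Q'w\|^2-\langle Q'w,Ku+p\rangle-K\langle u,p\rangle-\langle(Q-Q')w,g\rangle .$$

This is at most $\frac14(K+L)^2\|u\|^2+C\|u\|\|w\|\|g\|$. Finally, $\|u\|\|w\|\le\sqrt{\eta/K}\,V$. ∎

*Proof of Theorem 3.2.* Put $\Lambda=\eta^{1/3}+\tau\ge1$. Constants and powers of $\eta$ and $\tau$ can be absorbed into $e^{C\Lambda}$. Since $\epsilon_{\rm F}\le C$, we may assume $\Lambda\le c\ln n$ for a small $c$. As $\alpha\le1/n$, we then have $\eta^3\alpha\le1$, $\gamma\le1$, and $\gamma\|\nabla F_S\|^2\le1$ on $\mathcal B$.

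Define $V_t$ using the nonincreasing weights $K_t=1+\eta^{1/3}e^{-2\alpha\mu t/3}$. They satisfy

$$\alpha\sum_{t<T}K_t\le C\Lambda,\qquad\big(e^{-\alpha\mu t}+\eta^{-1/2}\big)\sqrt{\eta/K_t}\le2K_t .\tag{B.1}$$

**The full-batch run.** Let $(\bar x_t,\bar\lambda_t)$ follow (2.1) with every $\nabla F_z$ replaced by $\nabla F_S$, and put $\bar g_t=\nabla F_S(\bar x_t)\bar\lambda_t$. The weight step is a projected gradient step on $\frac12\|\nabla F_S(\bar x_t)\lambda\|^2$, so it does not increase this quantity. The model step multiplies the norm of the weighted gradient by at most $1-\alpha\mu$. Thus $\|\bar g_t\|\le Ge^{-\alpha\mu t}$.

**First comparison.** Apply Lemma B.1 with the full-batch run as the unprimed state and the stochastic run on $S$ as the primed state. By (B.1) and $D\le C$,

$$V_{t+1}\le(1+C\alpha K_t)V_t+C\eta^2\alpha^2+X_t,$$

where the $X_t$ are martingale differences bounded by $C\alpha\eta$. Divide by the deterministic product $\prod_{k\le t}(1+C\alpha K_k)\in[1,e^{C\Lambda}]$ and apply the maximal Azuma inequality. With probability at least $1-n^{-2}$,

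$$\max_{t\le T}V_t\le e^{C\Lambda}\big(\eta^2\alpha\tau+\eta\sqrt{\alpha\tau\ln n}\big)\le e^{C'\Lambda}n^{-1/3}\le\eta^{-2},$$

provided $c$ is small. Let $g_t=\nabla F_S(x_t)\lambda_t$ along the stochastic run. Since $\|g_t-\bar g_t\|\le C\sqrt{\eta V_t}$, on this event

$$\|g_t\|\le C\big(e^{-\alpha\mu t}+\eta^{-1/2}\big)\quad\text{for all }t\le T.\tag{B.2}$$

**Second comparison.** Now apply Lemma B.1 to the stochastic runs on $S$ and $S'$. Let $\mathcal E_t$ be the event that the inequality in (B.2) holds up to time $t$.

The conditional means of $B_t'\lambda_t'$ and $a_t'$ differ from $g'$ and $Q'^\top g'$ of part (b) by $O(1/n)$. This adds at most $C(K_t\|u_t\|+\|w_t\|)/n\le V_t+C\eta/n^2$ to the bound in part (b). The conditional mean of $D^2$ is at most $C(\eta V_t+1/n)$. Using (B.1), $\eta^3\alpha\le1$ and $\alpha\le1/n$, we obtain

$$\mathbb E[V_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le(1+C\alpha K_t)\,\mathbb E[V_t\mathbf 1_{\mathcal E_t}]+C\alpha\eta^2/n^2 .$$

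Hence $\mathbb E[V_T\mathbf 1_{\mathcal E_T}]\le e^{C\Lambda}/n^2$. The complement of $\mathcal E_T$ contributes at most $C/n^2$ to $\mathbb E\|u_T\|^2$. ∎

## C Proof of Theorem 3.3

**Organization of proof.** Section C.1 builds a common framework with a clock coordinate, a small kick from the differing sample, and a ratchet lemma. Section C.2 amplifies the kick by varying the difference of the gradients. Section C.3 amplifies it by varying the curvature.

All constants are universal, and $\eta_0$ is chosen last. In particular, $\alpha=\gamma/\eta\le1/\eta_0$ is as small as needed.

### C.1 The common framework

Let $S=(0,\dots,0)$ and $S'=(0,\dots,0,1)$. Write $x=(s,y)$ with $y\in\mathbb R$ or $y\in\mathbb R^2$, and start at $x_0=(1,0)$. The objectives are

$$f_{z,1}=f-z\kappa,\qquad f_{z,2}=f-z\kappa-h .$$

If $\theta$ is the weight of the second objective, then (2.1) reads

$$
\begin{aligned}
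\theta^+&=\Pi_{[0,1]}\Big(\theta+\frac\gamma2\big\langle\nabla h,\ \nabla f-z_{t,2}\nabla\kappa-\theta\nabla h\big\rangle\Big),\\
x^+&=x-\alpha\big(\nabla f-z_{t,3}\nabla\kappa-\theta^+\nabla h\big).
\end{aligned}\tag{C.1}
$$

Fix a smooth odd function $\sigma$ with $0\le\sigma'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. For $A\ge4$, put $\Psi(b,y)=Ab^2\sigma(y/(Ab))$ when $b>0$, and $\Psi(0,y)=0$. Then $\Psi=by$ for $|y|\le Ab$, and direct differentiation gives

$$0\le\Psi_y\le b,\quad|\Psi_{yy}|\le C/A,\quad|\Psi_{by}|\le C,\quad|\Psi_b|\le CAb,\quad|\Psi_{bb}|\le CA .$$

With $y_*$ denoting the last coordinate of $y$, set

$$h=-\beta\varphi(s)+\Psi(b(s),y_1),\qquad\kappa=\omega\,\chi_0(s)\,\sigma(y_*),\qquad0<\omega\le\beta .$$

The smooth functions $\varphi$, $\chi_0$ and $b$ are as follows.

- The derivative $\varphi'$ takes values in $[0,1]$, is supported in $[0.8,0.9]$, and equals $1$ on $[0.82,0.88]$.
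- The function $\chi_0$ takes values in $[0,1]$, is supported in $[0.5,0.6]$, and equals $1$ on $[0.52,0.58]$.
- The function $b$ takes values in $[0,\beta]$, vanishes for $s\ge0.8$, equals $\beta$ for $s\le1/8$, and satisfies $|b'|\le C\beta$ and $|bb''|\le C\beta^2$.

The gradients of $h$ and $\kappa$ are $C(1/A+\beta+A\beta^2)$-Lipschitz. Their $s$-derivatives are $O(\beta+A\beta^2)$ and vanish for $s\le1/8$. Fix $A$ large and then $\beta$ small, so that the two Lipschitz constants sum to at most $1/4$, and $|h_s|+|\kappa_s|\le s/4$ for $s>0$.

In both examples, $|f_s-s|\le s/4$ for $s>0$, and $\nabla_yf(s,0)=0$. We will also check that $y\ge0$ and

$$y_*^+\ge(1-4\alpha)y_*+\alpha z_{t,3}\,\omega\chi_0(s)\sigma'(y_*).\tag{C.2}$$

**The clock.** Every step satisfies $1-3\alpha/2\le s^+/s\le1-\alpha/2$. Thus an interval in $(0,1]$ of length $l\ge3\alpha$ contains at least $l/(3\alpha)$ consecutive iterates. The clock falls below $1/8$ before $\alpha t=5$.

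**Reaching the boundary.** While $s\ge0.8$ we have $y=0$, and $\theta$ is nonincreasing. On $[0.82,0.88]$ it decreases by at least $0.4\gamma\beta$ per step until it reaches zero. There are at least $0.02/\alpha$ such steps, so it does reach zero if $\eta_0$ is large. In the absence of kicks, (C.1) preserves $y=0$ and $\theta=0$.

So $y$ is identically zero in the run on $S$. It remains to bound $y_1$ from below in the run on $S'$, for which we drop the primes.

**The kick.** Among the first $\lceil0.02/\alpha\rceil$ steps with $s\in[0.52,0.58]$, the number with $z_{t,3}=1$ is binomial, with mean at least $0.02/(\alpha n)\ge0.02$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $c$. On this event, (C.2) gives

$$y_*\ge c\,\omega/n\quad\text{at the first time that }s\le1/2 .\tag{C.3}$$

Indeed, either $\sigma'(y_*)=1$ at every kick, or $y_*$ has already exceeded $1$. In both cases the subsequent decay costs only a constant factor. We work on this event from now on.

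**Lemma C.1 (Ratchet).** *Let $1\le K\le1/\alpha$. Suppose that from some time on, the run stays in a region where $h=\Psi(\beta,y_1)+\mathrm{const}$ and $\kappa$ does not depend on $y_1$. Suppose also that $y_1\ge0$ and $\partial_{y_1}f\le Ky_1$ along the run. Then, for any two such times $j\le t$,*

$$y_{1,t}\ge\Big(1-\frac{2K}{\eta\beta^2}\Big)\min\{y_{1,j},\ \beta/K\}.$$

*Proof.* Let $\bar y$ be the minimum on the right, and let $i\in[j,t]$ be the last time with $y_{1,i}\ge\bar y$. We may assume $i<t$. Since $\Psi_y\ge0$, we have $y_{1,i+1}\ge(1-\alpha K)\bar y$.

At the later steps up to time $t$, we have $\Psi_y=\beta$ and $\phi:=\partial_{y_1}f\le K\bar y\le\beta$. With $v=\beta\theta$ and $r=\gamma\beta^2/2$, the update is

$$v^+=\Pi_{[0,\beta]}\big((1-r)v+r\phi\big),\qquad y_1^+=y_1-\alpha(\phi-v^+).$$

Put $\tilde v=\min\{v,K\bar y\}$. Since $(1-r)\tilde v+r\phi\le K\bar y\le\beta$, monotonicity gives $\tilde v^+\ge(1-r)\tilde v+r\phi$. Hence

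$$\phi-v^+\le\phi-\tilde v^+\le\frac{1-r}r(\tilde v^+-\tilde v).$$

The right side telescopes, and $0\le\tilde v\le K\bar y$. Therefore $y_{1,t}\ge(1-\alpha K/r)\bar y$. ∎

### C.2 Proof of part (a)

Take $y\in\mathbb R$ and $f=(s^2+y^2)/2$. Assumption 1 holds with the stated constants.

Fix a smooth bump $\Gamma:\mathbb R\to[0,3]$, supported in $[0,4]$, with $\Gamma(v)=v$ on $[1,2]$. On $[1/4,1/2]$, let $b$ be a sum of bumps $\beta l_j\Gamma((s-\hat s_j)/l_j)$ with non-overlapping supports. They are numbered in the order in which the clock meets them, and $l_1\le l_2\le\dots\le l_J$. Let $b=0$ for $s\ge1/2$. On $[1/8,1/4]$, let $b$ be $\beta$ times a fixed smooth ramp. The conditions on $b$ then hold uniformly in the scales. Set

$$l_1=\big(3/(\eta\beta^2)\big)^{1/3},\qquad\omega=\beta l_1 .$$

Since $\eta\le1/\alpha$, we have $l_1\ge\alpha^{1/3}\ge3\alpha$.

The update of $y$ is

$$y^+=(1-\alpha)y+\alpha\theta^+\Psi_y+\alpha z_{t,3}\,\omega\chi_0\sigma'(y).$$

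Thus $y\ge0$, (C.2) holds, and $\tilde y_t=(1-\alpha)^{-t}y_t$ is nondecreasing. Also $y_t\ge4^{-5}\tilde y_t$ while $\alpha t\le5$. The last two terms of the update are never active together, so $y\le3\beta l_j$ up to the end of bump $j$.

**One bump.** Consider the affine stretch of bump $j$, on which $b'=\beta$ and $\beta l_j\le b\le2\beta l_j$. Let $Y_j$ be the value of $\tilde y$ on entering it. On this stretch $y\le3b<Ab$, so $\nabla h=(\beta y,b)$, and

$$\langle\nabla h,\nabla f-\theta\nabla h\rangle=\beta y(s-\theta\beta y)+b(y-\theta b)\ge\beta y/8-4\beta^2l_j^2\theta .$$

It follows that $\theta^+\ge(1-r)\theta+r\theta^*$, where

$$r=2\gamma\beta^2l_j^2,\qquad\theta^*=\min\Big\{1,\ \frac{4^{-5}Y_j}{32\beta l_j^2}\Big\}.$$

The stretch contains at least $l_j/(3\alpha)$ steps, and $r\,l_j/(6\alpha)=\eta\beta^2l_j^3/3\ge1$. So $\theta^+\ge\theta^*/2$ for at least $l_j/(6\alpha)$ of them. Each of these adds at least $\alpha\beta l_j\theta^*/2$ to $\tilde y$. Hence

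$$Y_{j+1}\ge Y_j+c_1\min\{l_j^2,Y_j\},\tag{C.4}$$

with a constant $c_1\in(0,1)$ that does not depend on the scales.

**Choice of scales.** Use $\lfloor1/(32l_1)\rfloor\ge c\eta^{1/3}$ bumps of scale $l_1$, which occupy length at most $1/8$. Then multiply the scale by $\sqrt{1+c_1}$ at each new bump, for as long as the new bumps fit in a further length $1/8$. The last scale satisfies $l_J\ge c$.

Since $l_{j+1}^2\le(1+c_1)l_j^2$, induction on (C.4) gives

$$Y_j\ge\min\{l_j^2,\ (1+c_1)^{j-1}Y_1\}.$$

By (C.3), $Y_1\ge c\eta^{-1/3}/n$. So $y\ge c\min\{1,e^{c\eta^{1/3}}/n\}$ when the clock first falls below $1/8$. Lemma C.1 with $K=1$ preserves this bound, up to a constant, until time $T$. The event (C.3) has probability at least $c$, which proves (a). ∎

### C.3 Proof of part (b)

Take $y\in\mathbb R^2$ and $\omega=\beta$. Let $b$ be $\beta$ times a fixed smooth ramp, with $b=0$ for $s\ge0.8$ and $b=\beta$ for $s\le0.7$. Fix two more functions.

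- The function $\zeta$ is even, $C^2$ and compactly supported, with $|\zeta''|\le1$ and $\zeta(v)=v^2/2$ for $|v|\le1$.
- The function $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,9]$, equals $1$ on $[9.01,9.03]$, and is $10$-periodic on $[0,\infty)$.

Write $p=y_2-14y_1$ and $\ell=\ln(1/s)$. For a small constant $\delta\le\beta/30$, define

$$f=\frac{s^2+\|y\|^2+(y_2-y_1)^2+p^2}2-E(s,p),\qquad E(s,p)=\chi(\ell)\,(\delta s)^2\,\zeta\Big(\frac p{\delta s}\Big),$$

with $E=0$ for $s\le0$. For $s>0$,

$$|E_{pp}|\le1,\quad|E_{sp}|\le C\delta,\quad|E_{ss}|\le C\delta^2,\quad|E_s|\le C\delta^2s,\quad|E_p|\le C\delta s .$$

Thus $\nabla f$ is continuous across $s=0$, and $p^2/2-E$ has second $p$-derivative in $[0,2]$. For small $\delta$, the function $f$ is $3/4$-strongly convex and $398$-smooth, and $|f_s-s|\le s/4$ for $s>0$. Assumption 1 follows.

Write $p-E_p=qp$ with $q\in[0,2]$. We may take $q=1$ where $\chi=0$, and $q=0$ where $\chi=1$ and $|p|\le\delta s$. Then

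$$
\begin{aligned}
-\partial_{y_1}f&=y_2-2y_1+14qp=(1+14q)y_2-(2+196q)y_1,\\
-\partial_{y_2}f&=(1+14q)y_1-(2+q)y_2 .
\end{aligned}\tag{C.5}
$$

For $\alpha\le1/394$ the iteration preserves $y\ge0$, and (C.2) holds. Once $s\le0.7$, Lemma C.1 applies with $K=394$. Take $\eta_0$ so large that its factor is at least $0.999$. Each step increases $\ell$ by an amount in $[\alpha/2,2\alpha]$.

**Start.** By (C.2) and (C.3), $y_2\ge c/n$ for $\lceil1/\alpha\rceil$ steps after the clock passes $1/2$. During these steps $\ell<9$, so $q=1$ and $y_1^+\ge(1-198\alpha)y_1+15\alpha y_2$. Hence $y_1$ reaches $c/n$. By Lemma C.1, $y_1\ge c_2/n$ whenever $\ell\ge10$. Decrease $c_2$, if necessary, so that $1.01c_2\le\delta e^{-10}/14$.

**Claim.** *Let $j\ge1$ and $1.01m\le\delta e^{-10(j+1)}/14$. If $y_1\ge m$ whenever $\ell\ge10j$, then $y_1\ge1.005m$ whenever $\ell\ge10(j+1)$.*

At least $4/\alpha$ steps have $\ell\in[10j,10j+9]$. At each of them, $y_2^+\ge(1-3\alpha)y_2+15\alpha m$. So $y_2\ge4.9m$ on leaving this interval. The run then takes at most $0.06/\alpha$ steps while remaining in $\ell\le10j+9.03$. Throughout these, $y_2\ge4.9m(1-0.24)\ge3.7m$.

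At least $0.009/\alpha$ steps have $\ell\in[10j+9.01,\ 10j+9.03]$, where $\chi=1$. Suppose that $y_1\le1.01m$ at all of them. Then $p\ge-14y_1\ge-\delta s$, so $qp\ge0$. By (C.5), each of these steps increases $y_1$ by at least $\alpha(3.7-2.02)m$, and the total increase exceeds $0.01m$.

In either case $y_1$ exceeds $1.01m$ before $\ell=10(j+1)$. Since $1.01m\le\beta/394$, Lemma C.1 keeps it above $0.999\cdot1.01m\ge1.005m$ afterwards. This proves the claim.

**Iteration.** Apply the claim with $m=1.005^{j-1}c_2/n$ for $j=1,\dots,J$, where

$$J=\min\{\lfloor\tau/20\rfloor-1,\ \lfloor(\ln n)/11\rfloor\}.$$

The condition on $m$ holds because $1.005^je^{10j}\le n$. At time $T$ we have $\ell\ge\tau/2\ge10(J+1)$. Therefore $y_{1,T}\ge1.005^Jc_2/n$ on the event (C.3), which proves (b). ∎

## D Proofs of Proposition 3.1 and Theorem 4.1

*Proof of Proposition 3.1.* We use the potential from Chen et al. (2023, Lemma D.1), with the $m$th vertex $\mathbf e_m$ of the simplex as comparator. Let $g=Q_t\lambda_t$. Conditionally on the past,

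$$\mathbb Ef_{S,m}(x_{t+1})-f_{S,m}(x_t)\le-\alpha\langle Q_t\mathbf e_m,g\rangle+C\alpha(\alpha+\gamma),$$

$$\frac{\mathbb E\|\lambda_{t+1}-\mathbf e_m\|^2-\|\lambda_t-\mathbf e_m\|^2}{2\eta}\le-\alpha\|g\|^2+\alpha\langle Q_t\mathbf e_m,g\rangle+C\alpha\gamma .$$

Add these, sum over time, and use $\|\lambda-\mathbf e_m\|^2\le2$. This gives the upper bound.

For the lower bound take $f_1=x^2/2$, $f_2=x^2/2-x$ and $x_0=1/4$. The weight of $f_2$ starts at $\theta_0=1/2$. With $r=\gamma/2$, the updates are $\theta^+=\theta+r(x-\theta)$ and $x^+=x+\alpha(1-r)(\theta-x)$. Each step multiplies $\theta-x$ by $(1-\alpha)(1-r)$. For $\tau\ge1$,

$$x_T-x_0\ge\frac{\alpha(1-r)(1-e^{-1})}{4(\alpha+r)}\ge\frac c{1+\eta}.$$

The objective $f_1$ increases by at least a quarter of this amount. ∎

*Proof of Theorem 4.1.* The proof of Lemma 3.1 applies unchanged to lazy MoDo. Since $\|\xi_{t+1}-\xi_t\|\le C\gamma$,

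$$\lambda_{t+1}=\Pi\big(\lambda_0+\eta(F_S(x_t)-F_S(x_0))+\hat e_t\big),\qquad\mathbb E\|\hat e_t\|^2\le C\gamma^2T .\tag{D.1}$$

Put $\Delta_t=F_S(x_t)-F_S(x_t')$. The arguments of $\Pi$ in the two runs differ by $\eta\Delta_t+\delta_t$, where $\|\delta_t\|\le C\eta/n+\|\hat e_t\|+\|\hat e_t'\|$. Firm nonexpansiveness gives $\langle w_{t+1},\eta\Delta_t+\delta_t\rangle\ge\|w_{t+1}\|^2$. Hence $\langle w_{t+1},\Delta_t\rangle\ge-\|\delta_t\|^2/(4\eta)$. Strong convexity gives

$$\big\langle u_t,\ \nabla F_S(x_t)\lambda_{t+1}-\nabla F_S(x_t')\lambda'_{t+1}\big\rangle\ge\mu\|u_t\|^2+\langle w_{t+1},\Delta_t\rangle .$$

Replacing $\nabla F_S(x_t')$ by $\nabla F_{S'}(x_t')$ costs at most $C\|u_t\|/n$. Expanding $\|u_{t+1}\|^2$, we get

$$\mathbb E\|u_{t+1}\|^2\le(1-\alpha\mu)\mathbb E\|u_t\|^2+C\alpha\Big(\frac{1+\eta}{n^2}+\frac{\gamma^2T}\eta+\alpha\Big).$$

Since $\gamma^2T/\eta=\alpha\gamma T$, the stability bound follows.

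The maximizer defining $\Phi_S(x_t)$ is the right side of (D.1) with $\hat e_t=0$. By Danskin's theorem, $\nabla\Phi_S$ is $C(1+\eta)$-Lipschitz on $\mathcal B$, and $\|Q_t\lambda_{t+1}-\nabla\Phi_S(x_t)\|\le C\|\hat e_t\|$. The descent lemma gives

$$\mathbb E\Phi_S(x_{t+1})\le\mathbb E\Phi_S(x_t)-\frac\alpha2\mathbb E\|\nabla\Phi_S(x_t)\|^2+C\alpha(\gamma^2T+\alpha+\gamma).$$

Now use $\|\nabla\Phi_S\|^2\ge2\mu(\Phi_S-\Phi^*)$ and $\Phi_S(x_0)=0$. This proves the convergence bound, which implies $\mathbb E\Phi_S(x_t)\le\iota$. Taking $\lambda=\mathbf e_m$ in the definition of $\Phi_S$ gives $f_{S,m}(x)-f_{S,m}(x_0)\le\Phi_S(x)+1/\eta$, which proves the last claim. ∎
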